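\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\re}{{\rm e}}
\newcommand{\rd}{{\rm d}}
\newcommand{\ri}{{\rm i}}

\begin{document}

\title{Exchange rates for L\'evy information\\ with a continuum of messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent An agent observes a L\'evy information process for a fixed time and, without knowing the message, wishes to reproduce exactly the output of $n$ uses of another channel carrying the same message. We ask how much observation time is needed per use when $n$ is large. This is Blackwell's problem of comparison in large samples. Its known solutions, for finitely many messages, are expressed through R\'enyi divergences. For an interval of messages we give a lower bound, valid for every noise type, in terms of the likelihood at complex values of the message. We prove that the bound is the exact rate under two conditions. The noise must be uniformly active, as are the Brownian, Poisson, gamma, variance gamma, negative binomial, and Meixner types. The likelihoods of the channel must satisfy a weak form of log-concavity over the whole range of admissible messages, as they do if they are log-concave or have uniformly bounded ratios there. For tempered noise, which includes the inverse Gaussian and normal inverse Gaussian types, we determine the rate when the second channel is any L\'evy information process; here the large jumps contribute further terms. The R\'enyi inequalities are not sufficient. For the conversion of unit-rate gamma information into unit-rate Poisson information they all hold at the rate $4/\re\approx1.47$, whereas the true rate is finite and exceeds $1.67$.
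\end{abstract}

\section{Introduction}

Blackwell (1951, 1953) regarded one source of information as being at least as good as another if the output of the second can be manufactured from the output of the first, by a random procedure that makes no reference to the message. The owner of the first source can then do as well as the owner of the second, whatever the \textit{a priori} distribution and whatever the decision to be taken. Blackwell asked whether two sources that cannot be compared in this way might become comparable when each is used many times. In quantitative form, the problem is to find the number of uses of the first source needed, in the long run, for each use of the second.

For two possible messages and bounded likelihood ratios, Mu, Pomatto, Strack \& Tamuz (2021) showed that this exchange rate is an extremal ratio of R\'enyi divergences. Farooq, Fritz, Haapasalo \& Tomamichel (2024) treated finitely many messages and finitely many outputs, by means of multivariate R\'enyi divergences. In signal processing, however, the message is usually a real number, such as a drift or an intensity. Exact comparisons of particular experiments with a real parameter are classical, as is the theory of approximate comparison (see Torgersen 1991), but we know of no counterpart of these large-sample results for a continuum of messages. A different problem arises if the agent may stop at a random time and pays only for the expected duration (Keane \& O'Brien 1994, Huber 2016, Li \& Liu 2026). Here the duration is fixed in advance and the reproduction is exact.

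The L\'evy information processes of Brody, Hughston \& Yang (2013) provide a natural setting for the question; see also Jiao, Venkat \& Weissman (2017). In their scheme a noise type is a L\'evy exponent $\psi$, and the message $x$ is carried by a L\'evy process with exponent $\psi(x+\alpha)-\psi(x)$. They construct seven families of examples, so that a given message can be carried in many different ways. Our aim is to determine what one such carrier is worth in terms of another, and in terms of more general channels.

The results can be summarised as follows. Let $A$ be the interior of the set on which $\psi$ is finite, and let
\begin{equation}
h_\psi(x,y)=\psi(x)-{\rm Re}\,\psi(x+\ri y).
\end{equation}
Consider a channel with output $w$ and likelihood $q(x,w)$, where the message ranges over an open subinterval of $A$, however short. The exchange rate $R$ is infinite unless the likelihoods continue analytically to the whole strip over $A$, and it is never less than
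\begin{equation}
R^*=\mathop{\rm ess\,sup}_w\ \sup_{x\in A,\ y\neq0}\ \frac{\ln|q(x+\ri y,w)|-\ln q(x,w)}{h_\psi(x,y)} .
\label{intro}
\end{equation}
Our main result is that $R=R^*$ if the noise is \emph{uniformly active} and the channel is \emph{tame}, in senses defined below. Tameness concerns the likelihoods on all of $A$. It holds if they are log-concave, or if their ratios are uniformly bounded. In particular, the rate at which uniformly active noise can be exchanged for any other noise type $\phi$ that is finite on $A$ is
\begin{equation}
R=\sup_{x\in A,\ y\neq 0}\ \frac{h_\phi(x,y)}{h_\psi(x,y)} .
\label{intro2}
\end{equation}
For \emph{tempered} noise, the rate of exchange for any noise type $\phi$ is the maximum of (\ref{intro2}) and two terms that compare the tails of the L\'evy measures. Between them the two classes contain all seven of the families just mentioned. As $y\to0$ the ratio in (\ref{intro2}) tends to the ratio $\phi''(x)/\psi''(x)$ of Fisher informations. For uniformly active noise, every R\'enyi inequality holds at the supremum of this last ratio, but the supremum in (\ref{intro2}) can be strictly larger.

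The method has several antecedents. The link between comparison of exponential families and convolution factors goes back to Ehm \& M\"uller (1983). The inequality behind the lower bound is the ridge property of Laplace transforms, a basic tool in the arithmetic of probability laws (Linnik \& Ostrovskii 1977). Saddle-point arguments that deduce positivity from a strict ridge inequality are known for power series and for powers of a single polynomial or analytic function (Hayman 1956, De Angelis 2003, Bergweiler \& Eremenko 2015, Michelen \& Sahasrabudhe 2020). We need such an argument for arbitrary products of likelihoods, uniformly up to the edges of the strip, and a further construction when large jumps dominate at an edge.

The paper is arranged as follows. In Section~\ref{sec:2} we define the exchange rate, prove the lower bound in Proposition~\ref{prop:1}, and examine the R\'enyi inequalities in Proposition~\ref{prop:2}. In Section~\ref{sec:3} we establish the positivity result, Proposition~\ref{prop:3}, and then determine the rate in Propositions~\ref{prop:4} and~\ref{prop:5}. Section~\ref{sec:4} is devoted to examples, including the gamma--Poisson exchange of Proposition~\ref{prop:6}.

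\section{Comparison of L\'evy information}
\label{sec:2}

Let $\{\xi_t\}$ be a real, non-deterministic L\'evy process with L\'evy measure $\nu$. Write $\mu_t$ for the law of $\xi_t$, and define $\psi$ by $\int\re^{\alpha u}\mu_t(\rd u)=\re^{t\psi(\alpha)}$. We assume that the interior $A$ of the set of real $\alpha$ for which the integral is finite is not empty. Then $\psi$ is analytic on $A_{\mathbb C}=A+\ri{\mathbb R}$. When the message is $x\in A$, the law of $\xi_t$ is $\re^{xu-t\psi(x)}\mu_t(\rd u)$, and the conditional law of the path on $[0,t]$ given $\xi_t$ does not involve $x$. Nothing is lost, therefore, by using only $\xi_t$. If $b^2$ is the variance rate of the Gaussian part, we have
\begin{equation}
h_\psi(x,y)=\tfrac12b^2y^2+\int(1-\cos yz)\,\re^{xz}\,\nu(\rd z).
\end{equation}

We fix a non-empty open interval $M\subset A$ of possible messages. By a \emph{channel} we mean a family of probability measures $Q_x(\rd w)=q(x,w)\lambda(\rd w)$, $x\in M$, on a standard Borel space $W$, where $\lambda$ is $\sigma$-finite and $q$ is measurable, positive, and continuous in $x$.

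\begin{definition}
We say that $\xi_t$ reproduces $n$ uses of the channel if there is a Markov kernel $K$ from ${\mathbb R}$ to $W^n$ such that
\begin{equation}
\int K(u,\cdot)\,\re^{xu-t\psi(x)}\mu_t(\rd u)=Q_x^{\otimes n}\qquad\mbox{for all }x\in M.
\label{repro}
\end{equation}
Let $T(n)\in[0,\infty]$ be the infimum of such times $t$. The exchange rate is $R=\lim_{n\to\infty}T(n)/n$.
\end{definition}

The limit exists because $T$ is increasing and subadditive. In what follows, ``Laplace transform'' means the two-sided transform of a \emph{positive} measure. We use two standard facts. A finite, positive, pointwise limit of Laplace transforms on an open interval is a Laplace transform there. Also, by Landau's theorem, a Laplace transform cannot be continued analytically through an endpoint of its interval of convergence.

The next definition makes (\ref{intro}) precise, including at points where $h_\psi$ vanishes.

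\begin{definition}
Let $R^*$ be the least $\rho\geq0$ such that, for almost every $w$, the function $q(\cdot,w)$ has an analytic continuation to $A_{\mathbb C}$ that is positive on $A$ and satisfies
\begin{equation}
|q(x+\ri y,w)|\leq q(x,w)\,\re^{\rho h_\psi(x,y)}\qquad(x\in A,\ y\in{\mathbb R}).
\label{ridge}
\end{equation}
If there is no such $\rho$ we set $R^*=\infty$.
\end{definition}

\begin{proposition}
For every noise type and every channel we have $T(n)\geq nR^*$ for all $n$.
\label{prop:1}
\end{proposition}

\begin{proof}
Suppose that (\ref{repro}) holds. Fix $x_0\in M$. We may take $\lambda=Q_{x_0}$. Disintegrate the joint law of $\xi_t$ and the output ${\bf w}=(w_1,\dots,w_n)$, for the message $x_0$, as $\lambda^{\otimes n}(\rd{\bf w})N({\bf w},\rd u)$. For each $x\in M$, equation (\ref{repro}) gives
\begin{equation}
\re^{t\psi(x)}\prod_{i=1}^nq(x,w_i)=\int\re^{xu}\,\re^{t\psi(x_0)-x_0u}\,N({\bf w},\rd u)
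\label{disint}
\end{equation}
for almost every ${\bf w}$. The right side has the finite mean $\re^{t\psi(x)}$ for every $x\in A$. By taking rational $x$ and using continuity, we see that for almost every ${\bf w}$ the integral converges on $A$ and (\ref{disint}) holds throughout $M$. Now $\xi_t$ also reproduces a single use of the channel. The same argument with $n=1$ shows that almost every likelihood has an analytic continuation to $A_{\mathbb C}$ that is positive on $A$.

Regard $q(\cdot,w)$ as a random element of the separable space $C(M)$, with the topology of locally uniform convergence. For almost every $w$ it belongs to the support of its law. For such $w$ there is a sequence of $n$-tuples satisfying (\ref{disint}) along which all $n$ likelihoods converge to $q(\cdot,w)$. Thus $F=\re^{t\psi}q(\cdot,w)^n$ is a Laplace transform on $M$, and by Landau's theorem on $A$. It follows that $|F(x+\ri y)|\leq F(x)$, which is (\ref{ridge}) with $\rho=t/n$.
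\end{proof}

Suppose now that the channel is a second information process $\{\eta_s\}$, observed for a unit of time, with L\'evy measure $\omega$ and exponent $\phi$ finite on $M$. We call this a \emph{L\'evy channel}. Its likelihood is $q(x,w)=\re^{xw-\phi(x)}$, and $n$ uses are equivalent to the path of $\{\eta_s\}$ on $[0,n]$. By Landau's theorem, $R^*=\infty$ unless $\phi$ is finite on $A$. If $\phi$ is finite on $A$, then $R^*$ is the least $\rho$ such that $h_\phi\leq\rho h_\psi$ on $A\times{\mathbb R}$, as in (\ref{intro2}).

For a L\'evy channel, $\xi_t$ reproduces $n$ uses if and only if
\begin{equation}
\re^{t\psi-n\phi}\ \mbox{ is a Laplace transform on }M.
\label{factor}
\end{equation}
Necessity is contained in (\ref{disint}). Conversely, (\ref{factor}) allows us to write $\xi_t=\eta_n+V$ in law, with $V$ independent of $\{\eta_s\}$. For $K$ we take the conditional law of the unit increments of $\{\eta_s\}$ given the sum $\eta_n+V$.

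The R\'enyi divergences and their multivariate versions are normalised logarithms, and limits of normalised logarithms, of the Hellinger transforms $\int\prod_i(\rd Q_{x_i})^{p_i}$, where $x_1,\dots,x_k\in M$ and $\sum_ip_i=1$. A Markov kernel cannot decrease such a transform if all the $p_i$ are nonnegative, and cannot increase it if exactly one is positive. We call the resulting necessary conditions for (\ref{repro}) the \emph{R\'enyi inequalities}.

\begin{proposition}
Suppose that $\psi$ is infinite outside $A$, and that $\phi$ is finite on $A$ with $n\phi''\leq t\psi''$ there. Then $\xi_t$ and $\eta_n$ satisfy all the R\'enyi inequalities.
\label{prop:2}
\end{proposition}

\begin{proof}
Put $\bar x=\sum_ip_ix_i$. The logarithm of the transform for $\xi_t$ is $t\psi(\bar x)-t\sum_ip_i\psi(x_i)$. If $\bar x\notin A$, then some $p_i$ is negative and this expression is $+\infty$, so there is nothing to prove. Otherwise the difference of the two logarithms is $g(\bar x)-\sum_ip_ig(x_i)$, where $g=t\psi-n\phi$ is convex. The difference is nonpositive if all $p_i\geq0$. If only $p_1$ is positive, then $x_1$ is a convex combination of $\bar x$ and the other $x_i$, and the difference is nonnegative.
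\end{proof}

\section{Determination of the exchange rate}
\label{sec:3}

Write $v(x)=\psi''(x)$. We say that the noise is of \emph{counting type} if $\psi(\alpha)=\sum_{k\geq1}\nu_k(\re^{k\alpha}-1)$ with $\nu_1>0$. The following condition prevents the variance of the information process from being dominated by rare jumps as the message approaches an edge of $A$. An exception is made for a counting process at low intensity.

\begin{definition}
The noise is uniformly active if there is a $c\in(0,1]$ such that for all $x\in A$, with $r=r(x)=c\,v(x)^{-1/2}$:
\begin{itemize}
\item[\rm(a)] the interval $[x-r,x+r]$ lies in $A$, and $v\leq v(x)/c$ on it;
\item[\rm(b)] $h_\psi(x,y)\geq c\ln(1+v(x)y^2)$ for all real $y$.
\end{itemize}
For noise of counting type we take instead $r=c\min(1,v(x)^{-1/2})$, and require {\rm(b)} only for $|y|\leq\pi$.
\end{definition}

\begin{definition}
A channel with $R^*<\infty$ is tame if there is a constant $B\geq0$ such that, for almost every $w$, the function $\ln q(\cdot,w)-B\psi$ differs on $A$ from a concave function by at most $B$.
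\end{definition}

Thus a channel with $R^*<\infty$ is tame if its likelihoods are log-concave on $A$, as they are for a L\'evy channel. It is also tame if $q(x,w)/q(x',w)$ is bounded uniformly in $w$ and in $x,x'\in A$.

\begin{proposition}
Let $\psi$ be uniformly active, and let $\epsilon>0$ and $B\geq0$. Let ${\mathcal G}$ be the class of functions $G$, analytic on $A_{\mathbb C}$ and positive on $A$, such that
\begin{equation}
|G(x+\ri y)|\leq G(x)\,\re^{-\epsilon h_\psi(x,y)},
\label{strict}
\end{equation}
and such that $\ln G-B\psi$ differs on $A$ from a concave function by at most $B$. In the counting case we also require $G$ to have period $2\pi\ri$. Then there is an $n_0$ such that every product of $n\geq n_0$ members of ${\mathcal G}$ is the Laplace transform on $A$ of a nonnegative function on ${\mathbb R}$, or on ${\mathbb Z}$ in the counting case.

In the non-counting case, $\psi$ may be any analytic function on $A_{\mathbb C}$ that is real on $A$, has $\psi''>0$, and satisfies {\rm(a)} and {\rm(b)}.
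\label{prop:3}
\end{proposition}

\begin{proof}
Constants denoted by $C$ and $\delta$ depend only on $\psi$, $\epsilon$ and $B$. Expanding (\ref{strict}) about $y=0$ gives $(\ln G)''\geq\epsilon v$, so that $\ln G$ is convex. We show first that
\begin{equation}
\ln G(x+r)+\ln G(x-r)-2\ln G(x)\leq Cv(x)r^2 .
\label{second}
\end{equation}
By (a) and the concavity assumption, the left side is at most $Bvr^2/c+4B$. This proves (\ref{second}) wherever $vr^2$ is bounded below, and leaves only the counting case with $x\to-\infty$.

In that case fix $x_1\in A$. Since $\psi$ is bounded on $(-\infty,x_1)$, the convex function $\ln G$ lies within a constant of a concave function there. By the separation theorem it lies within $C$ of an affine function, of slope $j$ say. Regard $G$ as a function of $\zeta=\re^\alpha$. By (\ref{strict}) it is meromorphic at $\zeta=0$, and its order there is $j$. Hence $j$ is an integer, and $G$ is a positive multiple of $\zeta^jH(\zeta)$, where $H(0)=1$ and $|H|\leq C$ for $|\zeta|<\re^{x_1}$. On a fixed smaller disc we therefore have
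\begin{equation}
\ln H(\zeta)=\sum_{l\geq1}a_l\zeta^l,\qquad|a_l|\leq C^l,\qquad a_1=\lim_{x\to-\infty}\re^{-x}(\ln G)''(x)\geq\epsilon\nu_1 .
\label{small}
\end{equation}
The left side of (\ref{second}) is then $O(\re^x)$, and since $v\geq\nu_1\re^x$ the proof of (\ref{second}) is complete.

Next we obtain uniform bounds on derivatives. For fixed $x$ put
\[
E(s)=\frac{G(x+rs)}{G(x)}\exp\big(-rs(\ln G)'(x)\big).
\]
On $[-1,1]$ the function $\ln E$ is convex and nonnegative, and so by (\ref{second}) is at most $Cvr^2$. Since $vr^2\leq1$ and $|E(s)|\leq E({\rm Re}\,s)$, we have ${\rm Re}\,(E-1)\leq Cvr^2$ on the unit disc. The Borel--Carath\'eodory inequality gives $|E(s)-1|\leq Cvr^2|s|$ for $|s|\leq\frac12$. Hence $\ln E$ is analytic and bounded by $vr^2$ on a disc $|s|\leq2\delta$. By Cauchy's estimates,
\begin{equation}
\epsilon v\leq(\ln G)''(x)\leq Cv,\qquad|(\ln G)'''(x+\ri y)|\leq Cv/r\quad(|y|\leq\delta r).
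\label{deriv}
\end{equation}

Let $F$ be a product of $n\geq1/(c\epsilon)$ members of ${\mathcal G}$, write $\Lambda=\ln F$ on $A$, and define
\begin{equation}
k(u)=\frac1{2\pi}\int F(x+\ri y)\,\re^{-(x+\ri y)u}\,\rd y.
\label{inverse}
\end{equation}
In the counting case $u$ is an integer and the integral is over $[-\pi,\pi]$. Otherwise it is over ${\mathbb R}$, and converges by (b). The function $k$ is real, and by Cauchy's theorem it does not depend on $x$. Put $\sigma^2=\Lambda''(x)$ and $N=nvr^2$, and let
\[
\Phi(\tau)=\frac{F(x+\ri\tau/\sigma)}{F(x)}\exp\big(-\ri\tau\Lambda'(x)/\sigma\big),
\]
with $\Phi$ set to zero for $|\tau|>\pi\sigma$ in the counting case. By (\ref{deriv}) we have $\epsilon nv\leq\sigma^2\leq Cnv$, and
\[
|\ln\Phi(\tau)+\tfrac12\tau^2|\leq C|\tau|^3N^{-1/2}\qquad\mbox{for }|\tau|\leq\delta\sqrt{\epsilon N}.
\]
By (b), (\ref{strict}) and Bernoulli's inequality,
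\begin{equation}
|\Phi(\tau)|\leq\Big(1+\frac{\tau^2}{Cn}\Big)^{-c\epsilon n}\leq\Big(1+\frac{c\epsilon\tau^2}{C}\Big)^{-1}
\label{dom}
\end{equation}
for all $\tau$. Thus $\int\Phi\,\rd\tau\to\sqrt{2\pi}$ as $N\to\infty$, uniformly in $x$, $n$ and $F$. At $u=\Lambda'(x)$, the value $k(u)$ is a positive multiple of this integral. There is consequently an $N_0$ such that
\begin{equation}
k(u)>0\quad\mbox{whenever }u=\Lambda'(x)\mbox{ and }nv(x)r(x)^2\geq N_0 .
\label{saddle}
\end{equation}
Note also that near a finite endpoint $a$ of $A$, condition (a) gives $v(x)\geq c^2(a-x)^{-2}$, so that $|\Lambda'|\to\infty$ there.

In the non-counting case $N=c^2n$, so for large $n$ we have $k>0$ on $\Lambda'(A)$. If $u>\sup\Lambda'$, then $A$ is unbounded above and $F(x)\re^{-xu}$ decays exponentially as $x\to\infty$. By (\ref{dom}), $|k(u)|\leq CF(x)\re^{-xu}r(x)$. Now $r(x)$ grows at most linearly: if $r(x)\geq|x-x_0|$ for a fixed $x_0\in A$, then (a) gives $v(x)\geq cv(x_0)$. Hence $k(u)=0$. The same is true for $u<\inf\Lambda'$, and by continuity $k\geq0$ everywhere. A continuous integrable function with a nonnegative Fourier transform has an integrable transform. We can therefore invert (\ref{inverse}) to obtain $F(x)=\int\re^{xu}k(u)\,\rd u$.

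In the counting case the $k(u)$ are the Laurent coefficients of $F$ in $\zeta$. Let $J$ be the sum of the orders $j$ of the factors. Then $k(u)=0$ for $u<J$, and $\Lambda'$ increases from $J$ to $\infty$. If $J+l=\Lambda'(x)$, then (\ref{deriv}) gives $l\leq Cn\psi'(x)\leq Cnv(x)$. So there is an $l_0$ such that (\ref{saddle}) applies to all $l>l_0$ once $n$ is large. For $0\leq l\leq l_0$, equation (\ref{small}) shows that $k(J+l)$ is a positive multiple of $(n\bar a_1)^l/l!+O(n^{l-1})$, where $\bar a_1\geq\epsilon\nu_1$ is the average of the coefficients $a_1$. This too is positive for large $n$, uniformly in the factors.
\end{proof}

We can now prove the main result.

\begin{proposition}
If the noise is uniformly active and the channel is tame, then $R=R^*$. In particular, for uniformly active noise the equality $R=R^*$ holds for every L\'evy channel, whether $R^*$ is finite or not.
\label{prop:4}
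\end{proposition}

\begin{proof}
By Proposition~\ref{prop:1} we need only show that $R\leq R^*$ when $R^*<\infty$. In the counting case we first check periodicity. By (\ref{ridge}), the integral $\int|q(\alpha,w)|\lambda(\rd w)$ is locally bounded on $M+\ri{\mathbb R}$. Hence $\int q(\alpha,w)\lambda(\rd w)$ is analytic there, and so is identically one. Since $h_\psi(x,2\pi)=0$, we have $|q(x+2\pi\ri,w)|\leq q(x,w)$. For $x\in M$ the functions $q(x+2\pi\ri,\cdot)$ and $q(x,\cdot)$ have the same integral, and therefore agree almost everywhere. Taking rational $x$, we find that almost every likelihood has period $2\pi\ri$.

Let $\rho=R^*+\epsilon$. For almost every $w$ the function $\re^{\rho\psi}q(\cdot,w)$ belongs to the class ${\mathcal G}$, with $B+\rho$ in place of $B$. For $n\geq n_0$ and $t=\rho n$, Proposition~\ref{prop:3} gives
\begin{equation}
\re^{t\psi(x)}\prod_{i=1}^nq(x,w_i)=\int\re^{xu}\,k({\bf w},u)\,\rd u,\qquad k\geq0,
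\label{rep}
\end{equation}
where $\rd u$ is Lebesgue or counting measure. Formula (\ref{inverse}) shows that $k$ is jointly measurable. Integrate (\ref{rep}) over ${\bf w}$, for $x\in M$. By the uniqueness of Laplace transforms, $p(u)=\int k({\bf w},u)\lambda^{\otimes n}(\rd{\bf w})$ is a density for $\mu_t$. Thus
\begin{equation}
K(u,\rd{\bf w})=\frac{k({\bf w},u)}{p(u)}\,\lambda^{\otimes n}(\rd{\bf w})
\end{equation}
defines a Markov kernel for $\mu_t$-almost every $u$, and (\ref{rep}) is the required identity (\ref{repro}).
\end{proof}

Some condition on the channel is necessary. Let $P(\zeta)=1+\zeta-\frac18\zeta^2+\zeta^3+\zeta^4$. On expanding the square and using $1-\cos2\theta\leq4(1-\cos\theta)$, we find for $s>0$ that
\[
P(s)^2-|P(s\re^{\ri\theta})|^2\geq2(1-\cos\theta)\big[s+s^7-\tfrac18(4s^2+s^3+s^5+4s^6)\big]\geq0.
\]
Take Brownian noise, with $\psi(\alpha)=\frac12\alpha^2$. For $w=1,2,\dots$ let $q(x,w)=c_w\re^{-x^2/2}P(\re^{wx})$, with $c_w>0$ so small that the sum $S(x)$ of these functions is at most $\frac12$, and let $q(x,0)=1-S(x)$. For $w\geq1$, inequality (\ref{ridge}) holds with $\rho=1$, so that $|S(x+\ri y)|\leq\frac12\re^{y^2/2}$. For $w=0$ it then holds with some finite $\rho$: this is clear for $|y|\geq1$, while for $|y|\leq1$ the function $|1-S(x+\ri y)|^2$ is even in $y$, with uniformly bounded second derivative. Thus $R^*<\infty$. For $t>1$, however, the inverse transform of $\re^{tx^2/2}q(x,w)$ is a signed sum of five Gaussian densities with spacing $w$, and is negative at its centre when $w$ is large. By (\ref{disint}) we have $T(1)=\infty$, and so $R=\infty$.

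We turn to noise types whose exponents remain finite at an endpoint of $A$. These are not uniformly active, and an additional obstruction appears.

\begin{definition}
The noise is tempered if it has no Gaussian part and has a L\'evy density $f$ with the following properties. On $(0,\infty)$ it is continuous and positive. For some $0<\beta<2$, $\gamma>0$ and $a\in{\mathbb R}$, the functions $z^{1+\beta}f(z)$ and $z^{1+\gamma}\re^{az}f(z)$ have finite positive limits as $z\to0$ and $z\to\infty$, respectively. On $(-\infty,0)$, either $f$ vanishes, or its reflection satisfies the same conditions, with the same $\beta$ and its own $\gamma$ and $a$.
\end{definition}

Here $a=\sup A$. For any measure $\theta$ write $\theta^a(\rd z)=\re^{az}\theta(\rd z)$, and let $f^a(z)=\re^{az}f(z)$. For a L\'evy channel with L\'evy measure $\omega$, set
\begin{equation}
\ell_+=\inf_{L>0}\ \limsup_{z\to\infty}\ \frac{\omega^a((z,z+L])}{\nu^a((z,z+L])}.
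\end{equation}
We define $\ell_-$ by reflection if the noise has negative jumps, and put $\ell_-=0$ otherwise.

\begin{proposition}
For tempered noise and every L\'evy channel, $R=\max(R^*,\ell_+,\ell_-)$.
\label{prop:5}
\end{proposition}

\begin{proof}
\textit{The lower bound.} By Proposition~\ref{prop:1} and symmetry, it is enough to show that (\ref{factor}) implies $t\geq n\ell_+$. Write $\xi_t=\eta_n+V$. Since $\psi(a)<\infty$, we can apply the Esscher transformation with parameter $a$. The summands remain independent, and the L\'evy measures become $\nu^a$ and $\omega^a$.

We use the following fact (see Asmussen, Foss \& Korshunov 2003). If a compound Poisson variable has a L\'evy density on $(1,\infty)$ asymptotic to a positive multiple of $z^{-1-\gamma}$, then its probability of lying in $(z,z+L]$ is asymptotic to the L\'evy measure of that interval. Apply this to the sum of the jumps of $\xi$ that exceed one. The rest of $\xi_t$ has all positive exponential moments, so it exceeds $z/2$ with exponentially small probability. By dominated convergence, ${\mathbb P}(z<\xi_t\leq z+L)\sim tLf^a(z)$.

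Let $I=(z,z+L]$ and $D>0$. By considering the event that $\{\eta_s\}$ makes exactly one jump with size in $I$ before time $n$, we obtain
\[
{\mathbb P}(z-2D<\xi_t\leq z+L+2D)\geq n\,\omega^a(I)\big[{\mathbb P}(|V|\leq D)\,{\mathbb P}(|\eta_n|\leq D)+o(1)\big]
\]
as $z\to\infty$. Hence $t(1+4D/L)\geq n\ell_+{\mathbb P}(|V|\leq D)\,{\mathbb P}(|\eta_n|\leq D)$. Now let $L\to\infty$, and then $D\to\infty$.

\medskip\noindent\textit{Preparation for the upper bound.} Fix a finite $\rho_0>\max(R^*,\ell_+,\ell_-)$, let $\epsilon>0$, and put $\rho=\rho_0+3\epsilon$. The channel has no Gaussian part, since $h_\psi=o(y^2)$ for large $y$. If the noise has no negative jumps then neither has the channel, since $\phi''\leq R^*\psi''\to0$ as $x\to-\infty$.

A signed L\'evy measure determines an exponent $g$ up to an affine function. Call the measure \emph{admissible} if $\re^{ng}$ is a Laplace transform on $A$ for all large $n$. Positive L\'evy measures with exponents finite on $A$ are admissible, and so are sums of admissible measures. By (\ref{factor}) it suffices to show that $\rho\nu-\omega$ is admissible.

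Write $H_\theta(x,y)=\int(1-\cos yz)\re^{xz}\theta(\rd z)$. By Fatou's lemma, $H_\omega\leq R^*H_\nu$ for $x$ in the closure of $A$. The integral of $1-\cos yz$ over any unit interval is at least a fixed positive multiple of $y^2\wedge1$. Using the interval $[1,2]$, we see that for $x=a-d$ with $d\geq0$ the function $H_\nu(x,y)$ is at least a fixed positive multiple of $\re^{-2d}(y^2\wedge1)$. Consequently, for each $d_0>0$,
\begin{equation}
\int_Z^\infty(1-\cos yz)\,\re^{xz}\,\nu(\rd z)=o(1)\,H_\nu(x,y)\qquad(Z\to\infty),
\label{tail}
\end{equation}
uniformly in $y$ and in $x\leq a-d_0$.

\medskip\noindent\textit{Smoothing the tails of the channel.} Choose $L$ so that $\omega^a(I)\leq\rho_0\nu^a(I)$ for every interval $I=(z,z+L]$ with $z$ large. For large $Z$, cut $(Z,\infty)$ into such intervals, and on each replace $\omega$ by $[\omega^a(I)/\nu^a(I)]\,\nu$. Treat $(-\infty,-Z)$ in the reflected manner, and call the result $\tilde\omega$. Then $\tilde\omega\leq\rho_0\nu$ outside $[-Z,Z]$. We claim that, for large $Z$,
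\begin{equation}
H_{\tilde\omega}\leq(\rho_0+\epsilon)H_\nu,\qquad\mbox{and}\qquad\epsilon\nu+\tilde\omega-\omega\ \mbox{ is admissible}.
\label{claims}
\end{equation}
The two half-lines can be dealt with separately, and we consider the positive one.

For $z,z'$ in the same interval and any $\kappa>0$ we have
\[
1-\cos yz'\leq(1+\kappa)(1-\cos yz)+C_{\kappa,L}(y^2\wedge1).
\]
For $a-d_0\leq x\leq a$, the replacement therefore increases $H_\omega$ by at most
\[
\big[(1+\kappa)\re^{d_0L}-1\big]H_\omega+C_{\kappa,L}(y^2\wedge1)\,\omega^a((Z,\infty)).
\]
This is at most $\frac12\epsilon H_\nu$ if $\kappa$ and $d_0$ are small and $Z$ is then taken large. For $x\leq a-d_0$ the same bound on the increase follows from (\ref{tail}). This proves the first claim.

For the second, let $\tau$ be the restriction of $(\tilde\omega-\omega)^a$ to $(Z,\infty)$. Each of our intervals has $\tau(I)=0$ and $|\tau|(I)\leq2\rho_0\nu^a(I)$, and the total variation $\|\tau\|$ tends to zero as $Z\to\infty$. Choose $c_1>0$ so that
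\[
f_0(z):=c_1\big(z^{-1}\re^{-z}+z^{-1-\gamma}{\bf 1}\{z>1\}\big)\leq\epsilon f^a(z)\qquad(z>0),
\]
and let $p_n$ be the density at time $n$ of the driftless subordinator with L\'evy density $f_0$. It is enough to show that
\begin{equation}
p_n+\sum_{k\geq1}\frac{n^k}{k!}\,p_n*\tau^{*k}\geq0
\label{series}
\end{equation}
for the finitely many integers $n$ in some range $[n_1,2n_1]$. Indeed, (\ref{series}) then holds by convolution for all $n\geq n_1$. Thus $\re^{-az}(f_0\,\rd z+\tau)$ is admissible, and what remains of $\epsilon\nu+\tilde\omega-\omega$ on $(0,\infty)$ is positive.

The sum in (\ref{series}) vanishes at points $u\leq Z$. For $u>Z$, with $Z$ large, the identity $up_n(u)=n\int_0^uzf_0(z)p_n(u-z)\,\rd z$ gives
\begin{equation}
p_n(u)\geq c_1n\,u^{-1-\gamma}\int_0^{u-1}p_n(z)\,\rd z\geq\tfrac12c_1n\,u^{-1-\gamma}.
\label{lowerp}
\end{equation}
Since $\tau(I)=0$, the intervals meeting $[u/2,u]$ contribute at most $Cu^{-1-\gamma}\,{\rm TV}(p_n)$ to $|p_n*\tau|(u)$. Here ${\rm TV}$ is the total variation of the function, and $C$ does not depend on $n$ or $Z$. As $p_n$ has the gamma density of shape $c_1n$ as a convolution factor, ${\rm TV}(p_n)\to0$. We fix $n_1>1/c_1$ so that this contribution is at most $\frac14c_1u^{-1-\gamma}$ for $n\geq n_1$.

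For the other terms we use the fact that if $k+1$ positive numbers have sum $u$, then one of them is at least $u/(k+1)$. Applied to the compound Poisson series for $p_n$, it gives $p_n(u)\leq C_n(1+u)^{-1-\gamma}$. So the intervals below $u/2$ contribute at most $C_n\|\tau\|u^{-1-\gamma}$ to $|p_n*\tau|(u)$. Applied again, it gives
\[
p_n*|\tau|^{*k}(u)\leq C_n(k+1)^{2+\gamma}\,\|\tau\|^{k-1}u^{-1-\gamma}\qquad(k\geq2)
\]
when $\|\tau\|\leq1$. Together these terms contribute $o(1)u^{-1-\gamma}$ to (\ref{series}) as $Z\to\infty$. Comparison with (\ref{lowerp}) proves (\ref{series}), and hence (\ref{claims}).

\medskip\noindent\textit{Removing the large jumps.} Fix such a $Z\geq1$, and put $\sigma=(\rho_0+2\epsilon)\nu-\tilde\omega$. By (\ref{claims}) it remains to show that $\sigma$ is admissible. We have
\[
H_\sigma\geq\epsilon H_\nu,\qquad H_{|\sigma|}\leq2\rho H_\nu,\qquad\epsilon\nu\leq\sigma\leq\rho\nu\ \mbox{ outside }[-Z,Z].
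\]
For $Y>Z+1$ the part of $\sigma$ outside $[-Y,Y]$ is positive. The rest has the entire exponent
\[
g(\alpha)=\int_{[-Y,Y]}(\re^{\alpha z}-1-\alpha z)\,\sigma(\rd z).
\]
We shall show that for large $Y$ the function $g$ satisfies (a) and (b) on the whole real line. Proposition~\ref{prop:3}, applied with $g$ in place of $\psi$ and with $G=\re^g$, will then complete the proof.

Let $A_0$ be the closure of $A$ in the two-sided case, and $[a-1,a]$ in the one-sided case. Put $\chi(y)=\min(y^2,|y|^\beta)$. The behaviour of $f$ at the origin gives $H_\sigma\geq2\delta\chi$ on $A_0\times{\mathbb R}$ for some $\delta>0$. For all large $Y$ we then have
\begin{equation}
h_g(x,y)\geq\delta\chi(y)\qquad(x\in A_0).
\label{core}
\end{equation}
For $|y|\geq1$ this holds because the mass removed tends to zero. For $|y|\leq1$, the functions $h_g/y^2$ are continuous on the compact set $A_0\times[-1,1]$, and increase with $Y$ to a limit that is at least $2\delta$. The bound on the limit holds also at $y=0$, by passage to the limit in $H_\sigma/y^2$, since the negative part of $\sigma$ has bounded support. Compactness now gives (\ref{core}).

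Next let $x=a+d$ with $d>0$. Then
\[
h_g(x,y)-h_g(a,y)=\int_{[-Y,Y]}(1-\cos yz)(\re^{dz}-1)\,\sigma^a(\rd z).
\]
The range $z>Z$ contributes at least $\epsilon J$, where
\[
J=\int_{Y-1}^Y(1-\cos yz)(\re^{dz}-1)f^a(z)\,\rd z\geq c_2Y^{-1-\gamma}\big(\re^{d(Y-1)}-1\big)(y^2\wedge1).
\]
In the range $z\leq Z$ we have $|\re^{dz}-1|\leq D|z|$, where $D=d\,\re^{dZ}$. Split this range at $|z|=\kappa\leq1$. The integral of $1-\cos yz$ against $|\sigma^a|$ over $[-1,1]$ is at most $C\chi(y)$, and $\sigma^a$ decays exponentially on the left. The range $z\leq Z$ therefore contributes at most
\[
CD\big[\kappa\chi(y)+\kappa^{-1}(y^2\wedge1)\big]
\]
in absolute value. The constants $c_2$ and $C$ do not depend on $Y$. For $d$ below some $d_1>0$ we take $\kappa=1$, and the bound is at most $\frac12\delta\chi$. For $d\geq d_1$ we take $\kappa=\min(1,\delta/(2CD))$, and it is at most $\frac12\delta\chi+C'(D+D^2)(y^2\wedge1)$. If $Y$ is large, the last term is at most $\frac12\epsilon J$ for all $d\geq d_1$. Thus
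\begin{equation}
h_g(a+d,y)\geq\tfrac12\delta\chi(y)+\tfrac12\epsilon J\qquad(d\geq0).
\label{beyond}
\end{equation}

Now fix a large $Y$, and allow constants to depend on it. By (\ref{beyond}) and the definition of $g$, the second derivative $g''(a+d)$ is comparable to $\re^{dY}/(1+d)$. Moreover, (\ref{beyond}) bounds $h_g$ below by a multiple of $g''(a+d)y^2$ for $|y|\leq1/Y$, and by a multiple of $|y|^\beta+\re^{d(Y-1)}$ for $|y|\geq1/Y$. This gives (b) to the right of $A_0$, and (\ref{core}) gives it on $A_0$. In the two-sided case the left of $A_0$ is treated by reflection. Condition (a) then holds because $g''$ is bounded below and varies by a bounded factor on unit intervals.

In the one-sided case there remain the points $x=a-d$ with $d\geq1$. By (\ref{tail}), if $Y$ was taken large enough,
\[
h_g\geq\tfrac12\epsilon H_\nu\geq c_3\int_0^{1/d}(1-\cos yz)\,z^{-1-\beta}\,\rd z\geq c_4\,d^\beta\chi(y/d).
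\]
Also $g''\leq\rho\psi''\leq Cd^{\beta-2}$. Hence $g''$ is comparable to $d^{\beta-2}$, and (a) holds with a small $c$ because $d^{1-\beta/2}\leq d$. Finally, (b) holds because $d^\beta\chi(s)$ is at least a fixed multiple of $\ln(1+d^\beta s^2)$ for $d\geq1$.
\end{proof}

\section{Examples of exchange rates}
\label{sec:4}

We now verify the hypotheses for particular noise types and look at some of the resulting rates.

\medskip\noindent{\bf Example 1: Brownian information}. Here $v=1$ and $h_\psi=\frac12y^2$, so the noise is uniformly active. For every tame channel,
\begin{equation}
R=\mathop{\rm ess\,sup}_w\ \sup_{x,\ y\neq0}\ \frac2{y^2}\,\ln\frac{|q(x+\ri y,w)|}{q(x,w)} .
\end{equation}
This is the long-run number of $N(x,1)$ observations needed for each use of the channel. A detector that fires with the logistic probability $1/(1+\re^{-x})$ cannot be reproduced in any fixed time, by Proposition~\ref{prop:1}, because of the pole at $\ri\pi$.

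A detector that fires with probability $\frac12(1+\theta\cos x)$, where $0<\theta<1$, has $T(1)\leq1/(2\ln\theta^{-1})$, since the mean of $\cos(\xi_t/t)$ is $\re^{-1/(2t)}\cos x$. Taking $x=0$ and $y=2\ln\theta^{-1}$ shows that $R\sim1/(2\ln\theta^{-1})$ as $\theta\to0$. The Fisher information of this detector is only of order $\theta^2$.

\medskip\noindent{\bf Example 2: Poisson information}. For $\psi(\alpha)=m(\re^\alpha-1)$ we have $v=m\re^x$ and $h_\psi=v(1-\cos y)\geq2vy^2/\pi^2$ for $|y|\leq\pi$. The noise is of counting type and is uniformly active. If the likelihood of a tame channel is written as a function of $\zeta=\re^\alpha$, then
\begin{equation}
R=\mathop{\rm ess\,sup}_w\ \sup_{\zeta\in{\mathbb C}\setminus[0,\infty)}\ \frac{\ln|q(\zeta,w)|-\ln q(|\zeta|,w)}{m(|\zeta|-{\rm Re}\,\zeta)} .
\end{equation}

\medskip\noindent{\bf Example 3: Gamma information}. For $\psi(\alpha)=-m\ln(1-\alpha)$ we have $v=m(1-x)^{-2}$ and $h_\psi=\frac12m\ln(1+vy^2/m)$. Conditions (a) and (b) follow at once. This noise type shows that the R\'enyi inequalities can give the wrong rate even when the rate is finite.

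\begin{proposition}
Let $\psi(\alpha)=-\ln(1-\alpha)$ and $\phi(\alpha)=\re^\alpha-1$, and let $M$ be any open subinterval of $(-\infty,1)$. All the R\'enyi inequalities hold whenever $t/n\geq4/\re$. The exchange rate is finite, and
\begin{equation}
R=\sup_{s>0,\ y>0}\ \frac{2\re^{1-s}(1-\cos y)}{\ln(1+y^2/s^2)}\ \geq\ \frac4{\ln(1+\pi^2)}\ >\ 1.67\ >\ \frac4\re .
\end{equation}
\label{prop:6}
\end{proposition}

\begin{proof}
With $s=1-x$ we have $\phi''/\psi''=s^2\re^{1-s}\leq4/\re$, and Proposition~\ref{prop:2} applies. The formula for $R$ is given by Proposition~\ref{prop:4}, and the lower bound comes from $s=1$, $y=\pi$. The supremum may be restricted to $y\leq\pi$. There the inequality $\ln(1+y^2/s^2)\geq y^2/(s^2+y^2)$ bounds the ratio by $\re^{1-s}(s^2+\pi^2)$, which is bounded in $s$.
\end{proof}

By (\ref{factor}), the largest mean of a Poisson law that is a convolution factor of the gamma law of shape $t$ and unit scale is asymptotic to $t/R$. The complementary factor is never infinitely divisible, since its L\'evy measure has a negative atom. It is quasi-infinitely divisible in the sense of Lindner, Pan \& Sato (2018).

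\medskip\noindent{\bf Example 4: Variance-gamma and Meixner information}. In the non-counting case, conditions (a) and (b) are preserved by reflection, by rescaling, and by addition of exponents with overlapping domains. For addition one uses $\ln(1+s_1)+\ln(1+s_2)\geq\ln(1+s_1+s_2)$. Variance-gamma noise is a difference of gamma processes, and so is uniformly active. For Meixner noise, with $\psi(\alpha)=-2m\ln\cos(\alpha/2)$ on $(-\pi,\pi)$, we have
\[
v=\frac m{2\cos^2(x/2)},\qquad h_\psi=m\ln\Big(1+\frac{\sinh^2(y/2)}{\cos^2(x/2)}\Big)\geq m\ln\Big(1+\frac{vy^2}{2m}\Big).
\]
Since $\cos(x/2)$ is comparable to $\pi-|x|$, this noise is also uniformly active.

\medskip\noindent{\bf Example 5: Negative-binomial information}. Let $\psi(\alpha)=m\ln[(1-p)/(1-p\re^\alpha)]$, with $0<p<1$. This is of counting type, with $\nu_1=mp$, and
\[
v=\frac{mp\re^x}{(1-p\re^x)^2},\qquad h_\psi=\frac m2\ln\Big(1+\frac{2v(1-\cos y)}m\Big).
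\]
Condition (b) follows for $|y|\leq\pi$. Condition (a) holds because $v^{-1/2}$ is comparable to $-\ln p-x$ near the right endpoint of $A$, while $v$ is comparable to $\re^x$ away from it.

\medskip\noindent{\bf Example 6: Inverse Gaussian, normal inverse Gaussian, and CGMY information}. The inverse Gaussian L\'evy density is a multiple of $z^{-3/2}\re^{-az}$ on $(0,\infty)$, so the noise is tempered with $\beta=\gamma=\frac12$. The normal inverse Gaussian L\'evy density is a multiple of $\re^{bz}K_1(a'|z|)/|z|$ with $|b|<a'$, where $K_1$ is the modified Bessel function. This is tempered with $\beta=1$ and $\gamma=\frac12$. CGMY noise with index in $(0,2)$ is tempered, with $\beta$ and $\gamma$ equal to the index. Proposition~\ref{prop:5} applies in each case.

The tail terms cannot be omitted. Take inverse Gaussian noise, and let $\omega^a$ have mass $2^{-k}$ at $2^k$ for each $k\geq1$. The contribution of this atom to $H_\omega$ is at most a fixed multiple of the contribution of $[2^{k-1},2^k]$ to $H_\nu$, and hence $R^*<\infty$. But $\nu^a$ gives mass of order $2^{-3k/2}$ to an interval of fixed length about $2^k$. Thus $\ell_+=\infty$, and so $R=\infty$.

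\medskip
We close with two remarks. First, for a L\'evy channel and any $\rho>R$, one reproducing kernel can be applied to successive blocks of observations. This produces the entire second information process, with its value at time $s$ available by the time $\rho s$ plus a fixed delay. The agent needs to know neither the message nor its \textit{a priori} distribution. Second, we have not determined the rate for channels that fail to be tame, for general channels with tempered noise, or for noise outside our two classes. Proposition~\ref{prop:1} gives a lower bound in those cases, and the examples above show that it need not be attained.

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Asmussen, S., Foss, S. \& Korshunov, D. 2003 Asymptotics for sums of random variables with local subexponential behaviour. \textit{J. Theoret. Probab.} {\bf 16}, 489--518.

Bergweiler, W. \& Eremenko, A. 2015 Distribution of zeros of polynomials with positive coefficients. \textit{Ann. Acad. Sci. Fenn. Math.} {\bf 40}, 375--383.

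Blackwell, D. 1951 Comparison of experiments. \textit{Proc. Second Berkeley Symp. Math. Statist. Probab.}, 93--102.

Blackwell, D. 1953 Equivalent comparisons of experiments. \textit{Ann. Math. Statist.} {\bf 24}, 265--272.

Brody, D.~C., Hughston, L.~P. \& Yang, X. 2013 Signal processing with L\'evy information. \textit{Proc. R. Soc. A} {\bf 469}, 20120433. arXiv:1207.4028.

De Angelis, V. 2003 Asymptotic expansions and positivity of coefficients for large powers of analytic functions. \textit{Int. J. Math. Math. Sci.} {\bf 2003}, 1003--1025.

Ehm, W. \& M\"uller, D.~W. 1983 Factorizing the information contained in an experiment, conditionally on the observed value of a statistic. \textit{Z. Wahrsch. verw. Gebiete} {\bf 65}, 121--134.

Farooq, M.~U., Fritz, T., Haapasalo, E. \& Tomamichel, M. 2024 Matrix majorization in large samples. \textit{IEEE Trans. Inform. Theory} {\bf 70}, 3118--3144.

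Hayman, W.~K. 1956 A generalisation of Stirling's formula. \textit{J. Reine Angew. Math.} {\bf 196}, 67--95.

Huber, M. 2016 Nearly optimal Bernoulli factories for linear functions. \textit{Combin. Probab. Comput.} {\bf 25}, 577--591. arXiv:1308.1562.

Jiao, J., Venkat, K. \& Weissman, T. 2017 Relations between information and estimation in discrete-time L\'evy channels. \textit{IEEE Trans. Inform. Theory} {\bf 63}, 3579--3594. arXiv:1404.6812.

Keane, M.~S. \& O'Brien, G.~L. 1994 A Bernoulli factory. \textit{ACM Trans. Model. Comput. Simul.} {\bf 4}, 213--219.

Li, Z. \& Liu, T. 2026 Ranking experiments under sequential sampling. arXiv:2608.19897.

Lindner, A., Pan, L. \& Sato, K. 2018 On quasi-infinitely divisible distributions. \textit{Trans. Amer. Math. Soc.} {\bf 370}, 8483--8520.

Linnik, Yu.~V. \& Ostrovskii, I.~V. 1977 \textit{Decomposition of Random Variables and Vectors}. Providence: American Mathematical Society.

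Michelen, M. \& Sahasrabudhe, J. 2020 A characterization of polynomials whose high powers have non-negative coefficients. \textit{Discrete Analysis} {\bf 2020}:20.

Mu, X., Pomatto, L., Strack, P. \& Tamuz, O. 2021 From Blackwell dominance in large samples to R\'enyi divergences and back again. \textit{Econometrica} {\bf 89}, 475--506. arXiv:1906.02838.

Torgersen, E. 1991 \textit{Comparison of Statistical Experiments}. Cambridge University Press.

\endgroup
\end{document}
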